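# Convexifying Binary Optimization: A Polynomial-Multiplier Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding multiples of the binarity constraints to a binary objective can make it convex without changing its values at binary points. For quadratic objectives, the best constant multipliers give the semidefinite bound. We determine what is gained when the multipliers are polynomials. For constraint satisfaction problems of arity $k$ and unit total weight, the best convex extension of degree $D\ge 6k$ misses the optimum by $\Theta(k/D^2)$ in the worst case, whatever the number of variables. Constant degree therefore comes within any fixed factor of the maximum cut. For quadratic objectives, the rate $D^{-2}$ also holds relative to the range of the objective. For cubic objectives, any constant error on that scale can require degree $n^{\Omega(1)}$. The extensions are explicit given one number, a lower estimate of the optimal value.

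## 1 Introduction

We study convex reformulations of the problem
$$v^*:=\min_{x\in\{\pm1\}^n}F(x).\tag{1}$$
An affine change of variables gives the usual $\{0,1\}$ form and affects none of our results.

Liu et al. [1] attack Problem (1) through the Lagrangian
$$L(x,y)=f(x)+\sum_{i=1}^n y_i\,g(x_i),$$
where $f$ is the multilinear extension of $F$ and, by default, $g(t)=t^2-1$. Every $L(\cdot,y)$ agrees with $F$ at binary points. When it is convex, its minimum over the cube is a lower bound on $v^*$ that gradient descent can find. They argue that $n$ multipliers are better than one because the family of extensions is richer: for quadratic $F$, its tightest convex member gives the semidefinite (SDP) bound rather than the eigenvalue bound.

This argument invites a further step. If each $y_i$ may be a polynomial in $x$, then $L(x,y(x))$ ranges over all polynomial extensions of $F$. **How tight is the best convex extension of degree $D$?** To our knowledge, this has not been studied beyond $D=2$.

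Quadratic convex reformulation goes back to Hammer and Rubin [2], and its optimal form is the SDP bound [3, 4]. Later variants add variables or use facial reduction, but their bounds still come from semidefinite relaxations [5, 6]. For Max-Cut, the SDP bound can be off by a constant factor [7]. The sum-of-squares hierarchy has general error bounds at degree proportional to $n$ [8], and linear degree is necessary for Max-3-XOR [9, 10].

Convex polynomials of higher degree have been used as underestimators on a box [11], without interpolating the objective. The work closest to ours is that of Kurdyka and Spodzieja [12]. They show that a polynomial that is positive on a compact convex set becomes convex there when multiplied by a high power of $1+\|x\|^2$. This factor is constant on $\{\pm1\}^n$, so applying their theorem to $f-v^*+\epsilon$ gives a convex extension with error $\epsilon$. However, their exponent grows with $n$ and like $\epsilon^{-2}$. We borrow their idea of multiplying by a steep convex function, and reach degree of order $\epsilon^{-1/2}$ with no dependence on $n$.

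We make three contributions.

- **Sharp Rate.** For arity $k$ and total weight $w$, the worst-case error at degree $D\ge6k$ is $\Theta(kw/D^2)$, with absolute constants. For $k=2$ the lower bound holds for Max-Cut.
- **Quadratic Objectives.** For every quadratic objective, the total weight can be replaced by the range $\max F-\min F$, which may be far smaller.
- **A Cubic Obstruction.** This replacement fails for cubic objectives, even at degree $n^{c}$ for a constant $c>0$.

These results measure the strength of convex reformulations. They are not approximation algorithms, as Section 4.2 explains. All proofs are in Appendix A.

## 2 Preliminaries

An *extension* of $F$ is a function on $[-1,1]^n$ that equals $F$ on $\{\pm1\}^n$. The multilinear extension is $f(x)=\mathbb E F(\xi)$, where the $\xi_i$ are independent signs with means $x_i$. Hence $\min F\le f\le\max F$ on the cube. Convexity always means convexity on the cube.

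**Definition 2.1 (Convexification Gap).** Let
$$\operatorname{gap}_D(F):=\inf_p\Big(v^*-\min_{x\in[-1,1]^n}p(x)\Big),$$
where $p$ ranges over the convex polynomial extensions of $F$ of degree at most $D$, and $\inf\emptyset=\infty$.

**Remark 2.2.** Repeatedly substituting $x_i^2=1+g(x_i)$ writes any extension of degree at most $D$ as $L(x,y(x))$ with $\deg y_i\le D-2$. The case $D=2$ is thus that of constant multipliers. Multipliers that depend on the primal point were used by Fletcher [13] for exact penalization.

**Definition 2.3 (Arity and Weight).** A *$k$-ary instance of weight $w$* is a function $F=\sum_c w_cF_c$ with $w_c>0$ and $\sum_cw_c=w$, where each $F_c$ takes values in $[0,1]$ and depends on a set $S_c$ of at most $k$ variables.

Both of our lower bounds use the following inequality, which is the symmetrization argument of Nisan and Szegedy [14].

**Lemma 2.4.** Let $\Psi$ be a polynomial of degree at most $D$ whose values on $\{0,1\}^J$ lie in an interval of length $\Delta$. Then
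$$\Big|\sum_{j=1}^J\big(\Psi(\mathbf 1-e_j)-\Psi(\mathbf 1)\big)\Big|\le D^2\Delta .$$

## 3 Methodology

Section 3.1 builds a convex extension from two auxiliary polynomials. Section 3.2 derives the resulting bounds and shows where they are optimal.

### 3.1 Polynomial-Multiplier Reformulation

Constant multipliers pay for the nonconvexity of $f$ everywhere between the vertices and the center of the cube. We instead damp the objective to a constant as soon as $x$ leaves the vertices, so that the payment is confined to a thin layer. The damping profile is a univariate polynomial.

**Lemma 3.1.** For every integer $m\ge0$ there is a polynomial $b$ of degree $2m+2$ that is nonnegative, nonincreasing and convex on $[0,1]$, with
$$b(0)=1,\qquad\int_0^1b\le\frac{2}{(m+2)^2}.$$

Steep damping creates large cross terms in the Hessian. We control them by starting from an extension whose gradient vanishes at every vertex. For a function of $x$, primes denote derivatives along a line $x+t\delta$ at $t=0$.

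**Definition 3.2 (Admissible Pair).** Polynomials $(h,U)$ form an *admissible pair of height $\kappa>0$* for $F$ if:

- $h=F$ and $U=0$ on $\{\pm1\}^n$;
- $h\ge v^*$ and $0\le U\le\kappa$ on the cube;
- at every point of the cube and in every direction,
$$U''\le0,\qquad U''\le h'',\qquad 4(h')^2\le-U\,U''.$$

**Theorem 3.3.** Let $(h,U)$ be admissible of height $\kappa$, and let $B(t):=b(t/\kappa)$ with $b$ from Lemma 3.1. For every $v_0\le v^*$,
$$p:=v_0+(h-v_0)\,B(U)-\int_0^{U}B(t/2)\,dt\tag{2}$$
is a convex extension of $F$, and $p\ge v_0-4\kappa/(m+2)^2$ on the cube.

Admissible pairs of low degree exist in the two settings that we need.

**Proposition 3.4.** Every $k$-ary instance of weight $w$ has an admissible pair of height $2kw$ with $\deg h\le3k$ and $\deg U\le2$.

**Proposition 3.5.** Let $F(x)=x^\top Wx$, where $W\neq0$ is symmetric with zero diagonal, and let $R=\max F-\min F$. Then $F$ has an admissible pair of height $66R$ with $\deg h,\deg U\le4$.

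### 3.2 Gap Analysis

#### 3.2.1 Upper Bounds

Taking $v_0=v^*$ in (2) gives two bounds that do not involve $n$.

**Theorem 3.6.** Let $k\ge2$ and $D\ge6k$. Every $k$-ary instance of weight $w$ satisfies
$$\operatorname{gap}_D(F)\le512\,\frac{kw}{D^2}.$$

**Theorem 3.7.** There is an absolute constant $C$ such that every quadratic $F$ and every $D\ge12$ satisfy
$$\operatorname{gap}_D(F)\le C\,\frac{\max F-\min F}{D^2}.$$

#### 3.2.2 Lower Bounds

The dependence on both $k$ and $D$ is optimal.

**Theorem 3.8.** For all $D\ge k\ge2$ there is a $k$-ary instance of some weight $w>0$ with
$$\operatorname{gap}_D(F)\ge\frac1{2304}\cdot\frac{kw}{D^2}.$$
For $k=2$, one can take $F$ to be the uncut weight of a graph with positive edge weights.

The range of an instance is at most its weight, so Theorem 3.7 is also optimal up to a constant.

The hard instance is a frustrated cycle of about $2D^2$ blocks, any one of which can carry the unavoidable defect. Negating a block preserves optimality. Setting blocks of a minimizer to zero therefore stays within the convex hull of the minimizers, where a tight convex extension is almost constant. The blocks communicate through an error-correcting code. Once the defective block is set to zero, polynomials of degree $D$ see a solution with no defect at all. A tight extension would then approximate the OR function with too low a degree.

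Theorem 3.7 rests on Grothendieck's inequality, whose direct trilinear analogues are known to fail (see [15]). Polynomial multipliers of any constant degree cannot repair this failure.

**Theorem 3.9.** There are a constant $c>0$ and, for infinitely many $n$, nonzero multilinear cubic forms $F$ in $n$ variables such that, for all $D\ge3$,
$$\frac{\operatorname{gap}_D(F)}{\max F-\min F}\ \ge\ c\,\frac{(n/\log n)^{1/8}}{D^{5/2}}-1 .$$
In particular, a bounded ratio requires $D=\Omega\big((n/\log n)^{1/20}\big)$.

## 4 Consequences

### 4.1 Applications

**Max-Cut.** With nonnegative weights, the maximum cut is at least $w/2$. By Theorem 3.6, for $D\ge12$ the cut function has a concave extension of degree at most $D$ whose maximum is at most $1+2048/D^2$ times the maximum cut. By Theorem 3.8, the optimal worst-case factor is $1+\Theta(D^{-2})$. For constant multipliers it is about $1/0.878$ [7].

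**Max-$k$-SAT.** For a formula with $w$ clauses, degree $O(k+\sqrt{k/\epsilon})$ brings the convex bound within $\epsilon w$ of the least number of violated clauses.

**Spin glasses.** A complete graph with random $\pm1$ couplings has weight of order $n^2$, but its range is $O(n^{3/2})$ with high probability. Theorem 3.7 gives error $O(n^{3/2}/D^2)$, which is on the scale of the ground-state energy.

### 4.2 Discussion

For fixed $D$, formula (2) is as cheap to evaluate as $f$, up to a constant factor and $O(n)$ further operations. It requires no optimal point. It does require a number $v_0$ just below $v^*$, and finding one is NP-hard in general [16]. The difficulty of Problem (1) is thus concentrated in the choice of one scalar.

The convexity of these extensions also cannot, in general, be certified by sums of squares of low degree. A *pseudo-expectation of degree $2r$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2r$ that maps $1$ to $1$, is nonnegative on squares, and vanishes on multiples of each $g(x_i)$. The following is a version of Lasserre's Jensen inequality [17].

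**Proposition 4.1.** Let $p$ be a polynomial extension of $F$ with
$$\delta^\top\nabla^2p(x)\,\delta=\sigma_0+\sum_i(1-x_i^2)\sigma_i,$$
where the $\sigma_i$ are sums of squares in $(x,\delta)$ and each summand has degree at most $2r$, with $r\ge1$. Then $\min p\le\tilde{\mathbb E}f$ for every pseudo-expectation of degree $2r$.

For each $\epsilon>0$ there are Max-3-XOR instances with $v^*\ge(\frac12-\epsilon)w$ and a pseudo-expectation of degree $\Omega_\epsilon(n)$ with $\tilde{\mathbb E}f=0$ [9, 10]. On these instances, extensions certified at sublinear degree never improve on the trivial bound $0$. Convex extensions of degree $O(\epsilon^{-1/2})$ reach $(\frac12-2\epsilon)w$.

## 5 Conclusions

Polynomial multipliers reduce the gap of the primal-dual Lagrangian at the rate $\Theta(k/D^2)$, uniformly in the dimension. Relative to the range of the objective, this behavior holds for quadratics and fails for cubics.

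Two questions remain. We do not know the optimal exponent of $n$ in Theorem 3.9. Our constants are also large, and we do not know the least degree that improves the worst-case SDP factor for Max-Cut.

## A Proofs

### A.1 Proof of Lemma 2.4

Let $\Phi(t)=\mathbb E\Psi(\omega)$, where the bits $\omega_j$ are independent and equal $0$ with probability $t$. Then $\deg\Phi\le D$, the values of $\Phi$ on $[0,1]$ lie in an interval of length $\Delta$, and the sum in question is $\Phi'(0)$. Markov's inequality for polynomials gives $|\Phi'(0)|\le D^2\Delta$. ∎

### A.2 Proof of Lemma 3.1

As in [18], we use a Jacobi polynomial to concentrate mass at an endpoint. Let
$$P(t)=\frac{1}{m!\,t^3}\,\frac{d^m}{dt^m}\big[t^{m+3}(1-t)^m\big].$$
This polynomial has degree $m$, with $P(1)^2=1$ and $P'(0)/P(0)=-m(m+4)/4$. Integration by parts gives $\int_0^1t^3Pq=0$ whenever $\deg q<m$. Consequently $\int_0^1t^2Pq=q(0)\int_0^1t^2P$ whenever $\deg q\le m$.

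Put $I_j=\int_0^1t^jP^2$. These two identities yield
$$1=\int_0^1(t^3P^2)'=3I_2,\qquad 1=\int_0^1(t^2P^2)'=2I_1+2\frac{P'(0)}{P(0)}I_2 .$$
Hence $I_2=1/3$ and $I_1=(m^2+4m+6)/12$.

Define $b(u)=I_1^{-1}\int_u^1(t-u)P(t)^2\,dt$. It has the required degree and shape, and $b(0)=1$. Finally,
$$\int_0^1b=\frac{I_2}{2I_1}=\frac{2}{m^2+4m+6}.\qquad∎$$

### A.3 Proof of Theorem 3.3

At a vertex $U=0$, so $p=h=F$. On the cube $h\ge v_0$ and $B(U)\ge0$, so
$$p\ge v_0-2\kappa\int_0^1b\ge v_0-\frac{4\kappa}{(m+2)^2}.$$

Write $\dot B,\ddot B$ for the derivatives of $B$. Along any line,
$$\begin{aligned}p''={}&h''B(U)+2h'U'\dot B(U)+(h-v_0)\big[\ddot B(U)(U')^2+\dot B(U)U''\big]\\&-\tfrac12\dot B(U/2)(U')^2-B(U/2)\,U''.\end{aligned}$$
The bracket is nonnegative, because $\ddot B\ge0$, $\dot B\le0$ and $U''\le0$.

Let $\beta=-\dot B(U)\ge0$. Convexity of $B$ gives $-\dot B(U/2)\ge\beta$ and $B(U/2)\ge B(U)+\beta U/2$. Therefore
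$$p''\ge B(U)\,(h''-U'')+\frac\beta2\Big[(U'-2h')^2-4(h')^2-UU''\Big]\ge0.\qquad∎$$

### A.4 Proof of Proposition 3.4

Let $\varphi(t)=(3t-t^3)/2$. It maps $[-1,1]$ onto itself and fixes $\pm1$. Since $1-\varphi^2=(1-t^2)^2(4-t^2)/4$, on this interval
$$\dot\varphi=\tfrac32(1-t^2),\qquad|\ddot\varphi|\le3,\qquad\dot\varphi^2\le3(1-\varphi^2).$$

Set $d_i=\sum_{c:\,i\in S_c}w_c$ and $\|\delta\|^2=\sum_id_i\delta_i^2$. Define
$$h(x)=f(\varphi(x_1),\dots,\varphi(x_n)),\qquad U(x)=2\sum_id_i(1-x_i^2).$$
The degree bounds and the first two conditions of Definition 3.2 hold, since $\sum_id_i\le kw$. Also $U''=-4\|\delta\|^2$. By continuity, it suffices to check the remaining inequalities in the open cube. Write $z_i=\varphi(x_i)$.

*First derivative.* Since $F_c\in[0,1]$, we have $|\partial_if|\le d_i/2$. Thus $|h'|\le\frac34\sum_id_i(1-x_i^2)|\delta_i|$, and Cauchy–Schwarz gives
$$4(h')^2\le\tfrac98U\|\delta\|^2\le-UU''.$$

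*Second derivative.* We have
$$h''=\sum_i\partial_if(z)\ddot\varphi(x_i)\delta_i^2+\sum_{i\ne j}\partial_{ij}f(z)\dot\varphi(x_i)\dot\varphi(x_j)\delta_i\delta_j .$$
The first sum is at most $\frac32\|\delta\|^2$ in absolute value.

For the second sum, let $\xi_i$ be independent signs with means $z_i$. Put
$$s_i=\sqrt{1-z_i^2},\qquad\chi_i=(\xi_i-z_i)/s_i,\qquad\nu_i=\dot\varphi(x_i)\delta_i/s_i,$$
so that $\nu_i^2\le3\delta_i^2$. Expanding the multilinear extension $f_c$ of $F_c$ around $z$ shows that $\mathbb E[F_c(\xi)\chi_i\chi_j]=s_is_j\partial_{ij}f_c(z)$ for $i\ne j$. The contribution of $f_c$ to the second sum is therefore $\mathbb E[F_c(\xi)Z]$, where
$$Z=\sum_{i\ne j\in S_c}\nu_i\nu_j\chi_i\chi_j .$$
Now $\mathbb EZ=0$ and $\mathbb EZ^2\le2(\sum_{i\in S_c}\nu_i^2)^2$. Hence
$$|\mathbb E[F_cZ]|=|\mathbb E[(F_c-\tfrac12)Z]|\le\tfrac3{\sqrt2}\sum_{i\in S_c}\delta_i^2 .$$
Summing with weights $w_c$ gives $|h''|\le(\frac32+\frac3{\sqrt2})\|\delta\|^2\le-U''$. ∎

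### A.5 Proof of Proposition 3.5

For sign vectors $x,z$ we have $|x^\top Wz|=|f(\frac{x+z}2)-f(\frac{x-z}2)|\le R$. Grothendieck's factorization theorem [15] then provides probability vectors $\mu,\nu$ such that, for all real $x,z$,
$$|x^\top Wz|\le K_GR\Big(\sum_i\mu_ix_i^2\Big)^{1/2}\Big(\sum_i\nu_iz_i^2\Big)^{1/2},$$
where $K_G<2$. So there are $d_i>0$ with $\sum_id_i=2R$ and $|x^\top Wx|\le\sum_id_ix_i^2$.

Use the inner product $\langle x,z\rangle=\sum_id_ix_iz_i$ and its norm. Then $M=\operatorname{diag}(d)^{-1}W$ is self-adjoint, $\|M\|\le1$, and $f(x)=\langle x,Mx\rangle$. Products of vectors below are coordinatewise. Put $\ell=Mx$ and $r=\mathbf 1-x^2$, and define
$$h=\langle x+xr,\ell\rangle+\tfrac14\|r\|^2,\qquad U=3\langle r,\,10\cdot\mathbf 1+\ell^2\rangle .$$

*Values.* At the vertices $r=0$, so $h=F$ and $U=0$. For $x$ in the cube, the point $x+xr/2$ has coordinates $\varphi(x_i)$ and also lies in the cube. Thus
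$$v^*\le f(x+xr/2)=\langle x+xr,\ell\rangle+\tfrac14\langle xr,M(xr)\rangle\le h .$$
Since $\|\ell\|^2\le\|x\|^2\le2R$, we also have $30\|r\|^2\le U\le66R$.

*Derivatives.* Let $S=\|\ell\delta\|^2+4\|\delta\|^2$. Direct differentiation gives
$$\begin{aligned}
h'&=3\langle r,\ell\delta\rangle+\langle xr,M\delta-\delta\rangle,\\
h''&=-6\langle x\delta,\ell\delta\rangle+2\langle(2-3x^2)\delta,M\delta\rangle+\langle(3x^2-1)\delta,\delta\rangle,\\
\tfrac13U''&=-20\|\delta\|^2-2\|\ell\delta\|^2-8\langle\ell\delta,x\,M\delta\rangle+2\langle r,(M\delta)^2\rangle .
\end{aligned}$$

The first line gives $|h'|\le\|r\|(3\|\ell\delta\|+2\|\delta\|)$, so $(h')^2\le10\|r\|^2S$.

The second line gives $h''\ge-3\|\ell\delta\|^2-8\|\delta\|^2\ge-3S$.

In the third line, use $8|\langle\ell\delta,x\,M\delta\rangle|\le\|\ell\delta\|^2+16\|x\,M\delta\|^2$ and $16x_i^2+2r_i\le16$. This gives $U''\le-3S$.

Hence $U''\le\min\{0,h''\}$ and $-UU''\ge90\|r\|^2S\ge4(h')^2$. ∎

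### A.6 Proofs of Theorems 3.6 and 3.7

Apply Theorem 3.3 with $v_0=v^*$.

With the pair of Proposition 3.4, $\deg p\le3k+4m+4$. Take $m=\lfloor(D-3k)/4\rfloor-1\ge0$. Then $\deg p\le D$ and $m+2\ge D/8$. The gap is at most $8kw/(m+2)^2\le512kw/D^2$.

For Theorem 3.7, a constant $F$ is trivial. Otherwise, write $F$ in multilinear form, drop its constant term, and multiply its linear part by a new sign variable $x_0$. The resulting form equals $F(x_0x)$ up to the dropped constant, so it has the same range. Restricting its extensions to $x_0=1$ shows that its gap is at least that of $F$.

We may therefore use Proposition 3.5, for which $\deg p\le8m+12$. Take $m=\lfloor(D-12)/8\rfloor$, so that $m+2\ge3D/32$. The gap is at most $264R/(m+2)^2=O(R/D^2)$. ∎

### A.7 Proof of Theorem 3.8

The construction combines Fourier decoding, as in [16], with locally consistent parity systems, as in [9, 10]. Set
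$$s=\max\{1,\lfloor k/2\rfloor-1\},\qquad G=\lfloor2D^2/s\rfloor+1,\qquad J=Gs .$$
Then $J>2D^2$ and $2\le G\le3D^2/s$. Steps 1–5 treat $k\ge4$, and Step 6 treats $k\in\{2,3\}$.

**Step 1: A code.** Choose $N$ with $2N^De^{-N/8}<1$, and $r$ with $N^D<2^r\le2N^D$. Pick $\lambda_1,\dots,\lambda_N\in\mathbb F_2^r$ in turn, each avoiding the at most $N^{D-1}$ sums of fewer than $D$ earlier vectors. Any $D$ of these vectors are linearly independent.

By Hoeffding's inequality and a union bound, some $c\in\mathbb F_2^N$ differs in at least $N/4$ positions from every word $(\lambda_i\cdot t)_{i\in[N]}$ with $t\in\mathbb F_2^r$. Put
$$V=\mathbb F_2^r\times\mathbb F_2,\qquad V_0=\mathbb F_2^r\times\{0\},\qquad\tau=(0,1),\qquad\ell_i=(\lambda_i,c_i).$$

**Step 2: The instance.** For $j\in[J]$, *block* $j$ consists of sign variables $u_{j,a}$ with $a\in V$. For $0\le q<G$ and $i\in[N]$, there is a sign variable $z_{q,i}$ at *position* $i$. Write $z_{G,i}:=(-1)^{c_i}z_{0,i}$.

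Partition $[J]$ into groups $\Gamma_1,\dots,\Gamma_G$ of size $s$, and let
$$\Pi_q(\ell)=\prod_{j\in\Gamma_q}u_{j,a_j}u_{j,a_j+\ell}.$$
With $i\in[N]$ and the $a_j\in V$ independent and uniform, define
$$F=\sum_{q=1}^G\Big(\Pr\big[z_{q-1,i}\,z_{q,i}\,\Pi_q(\ell_i)=-1\big]+\tfrac14\Pr\big[\Pi_q(\tau)=-1\big]\Big).\tag{3}$$
This instance has arity $2s+2$ and weight $5G/4$. Negating any one block leaves $F$ unchanged.

**Step 3: The optimum is $1/4$.** Fix an assignment, and let $\hat u_j(t)=\mathbb E_a\,u_{j,a}(-1)^{a\cdot t}$. By Parseval's identity we may draw independent $t_j\in V$ with probabilities $\hat u_j(t)^2$, and then $\mathbb E_a\,u_{j,a}u_{j,a+\ell}=\mathbb E(-1)^{\ell\cdot t_j}$. With $T_q=\sum_{j\in\Gamma_q}t_j$, it follows that
$$F=\mathbb E\sum_q\Big(\tfrac1N\#\{i:z_{q-1,i}z_{q,i}\ne(-1)^{\ell_i\cdot T_q}\}+\tfrac14\mathbf 1[T_q\notin V_0]\Big).$$

If some $T_q\notin V_0$, the sum is at least $1/4$. Otherwise $T=\sum_qT_q$ lies in $V_0$, so $\ell_i\cdot T\ne c_i$ at $N/4$ or more positions. Since $\prod_qz_{q-1,i}z_{q,i}=(-1)^{c_i}$, each such position is counted for some $q$. Thus $F\ge1/4$.

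For each $j\in[J]$, define a distribution $\mu_j$ on assignments as follows. Draw $t_l\in V_0$ independently and uniformly for $l\ne j$, and choose $t_j$ so that $\sum_lt_l=\tau$. Set
$$u_{l,a}=(-1)^{a\cdot t_l},\qquad z_{q,i}=(-1)^{\ell_i\cdot(T_1+\dots+T_q)} .$$
This is consistent with the convention for $z_{G,i}$, because $\ell_i\cdot\tau=c_i$. The only violated constraints are those of the second kind in the group containing $j$. Hence $v^*=1/4$, and $\mu_j$ is supported on minimizers.

**Step 4: Low degree cannot locate the defect.** Consider a monomial of degree at most $D$. Let $A$ and $I$ be the sets of blocks and positions of its variables, so that $|A|,|I|\le D<J$. We claim that its expectation under $\mu_j$ is the same for all $j\notin A$.

Let $\pi_l=(\ell_i\cdot t_l)_{i\in I}$. The monomial is a fixed function of $(t_l)_{l\in A}$ and $(\pi_l)_{l\notin A}$. Under $\mu_j$, the vectors $(t_l)_{l\in A}$ are independent and uniform in $V_0$. Given them, the $\pi_l$ with $l\notin A\cup\{j\}$ are independent and uniform in $\mathbb F_2^I$, since the $\lambda_i$ with $i\in I$ are linearly independent. The vector $\pi_j$ is determined by $\sum_{l\in[J]}\pi_l=(c_i)_{i\in I}$. So $(\pi_l)_{l\notin A}$ is uniform among the solutions of this equation. That description does not involve $j$, which proves the claim.

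Let $\Lambda$ map each such monomial to this common expectation, and extend it linearly. A monomial and its multilinear reduction have the same image, because a block absent from the former is absent from the latter. Thus $\Lambda p=\Lambda f$ for every extension $p$ of degree at most $D$.

Each constraint involves the blocks of only one group, and it is satisfied under $\mu_j$ when $j$ lies in another group. Therefore $\Lambda f=0$.

**Step 5: Erasing blocks.** Suppose that $p$ is a convex extension of degree at most $D$ with $\min p\ge1/8$. Let $E_\omega$ be the linear map that multiplies block $j$ by $\omega_j$ for every $j$. Define
$$\Psi(\omega)=\Lambda(p\circ E_\omega).$$
This is a polynomial of degree at most $D$ in $\omega$, and $\Psi(\mathbf 1)=0$.

Let $\omega\in\{0,1\}^J$ have $\omega_j=0$ for some $j$. Then $p\circ E_\omega$ involves no variable of block $j$, so $\Psi(\omega)=\mathbb E_{x\sim\mu_j}\,p(E_\omega x)$. Replacing the zeros of $\omega$ by random signs exhibits $E_\omega x$ as an average of minimizers. Convexity gives $1/8\le\Psi(\omega)\le1/4$.

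Lemma 2.4 now yields $J/8\le D^2/4$, contradicting $J>2D^2$. Hence $\operatorname{gap}_D(F)\ge1/8$.

For $k\ge4$ we have $2s+2\le k$ and $s\ge k/5$. So $w=5G/4\le75D^2/(4k)$, and the gap is at least $kw/(150D^2)$.

**Step 6: Arity two.** For $k\in\{2,3\}$ we have $s=1$, so groups are single blocks. Introduce sign variables $\zeta_{j,i,a}$, and replace each indicator of the first kind in (3) by
$$\tfrac14\big(z_{j-1,i}+z_{j,i}+u_{j,a}-u_{j,a+\ell_i}-2\zeta_{j,i,a}\big)^2 .$$
The first four terms sum to $\pm2$ when the constraint holds, and to $0$ or $\pm4$ otherwise. Minimizing over $\zeta_{j,i,a}$ therefore recovers the indicator, and the optimum is still $1/4$.

Extend every $\mu_l$ by setting $\zeta_{j,i,a}$ to half the sum of those four terms. Assign this variable to both block $j$ and position $i$. Step 4 then applies unchanged. In Step 5, let $E_\omega$ act by
$$\zeta_{j,i,a}\mapsto\omega_j\zeta_{j,i,a}+\tfrac12(1-\omega_j)(z_{j-1,i}+z_{j,i}).$$
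The map is still affine in $\omega$, equals the identity at $\omega=\mathbf 1$, and removes block $j$ when $\omega_j=0$. For $\omega\in\{\pm1\}^J$, it sends the support of each $\mu_l$ to minimizers. These are the only properties used in Step 5, so the gap is again at least $1/8$.

On sign vectors, the new objective is a constant plus $\sum_{\alpha<\beta}\theta_{\alpha\beta}x_\alpha x_\beta$. Each square contributes coefficients of total absolute value $7$, so $\sum|\theta_{\alpha\beta}|\le8G$.

To obtain a Max-Cut instance, represent a positive coefficient by an edge of weight $2\theta_{\alpha\beta}$. Represent a negative one by a path $\alpha,\gamma,\beta$ through a new vertex, with both weights $2|\theta_{\alpha\beta}|$. The choice $x_\gamma=-x_\alpha$ is always optimal, and it turns the uncut weight into our objective plus a constant. This linear substitution preserves convexity, does not raise the degree, and does not lower the minimum.

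The graph therefore has gap at least $1/8$ and weight $w\le32G\le96D^2$. Since $k\le3$, we conclude that $1/8\ge kw/(2304D^2)$. ∎

### A.8 Proof of Theorem 3.9

**The instance.** Let $V=\mathbb F_2^r$, let $N=2^r$ be large, and put $J=\lfloor N/(3\ln2N)\rfloor$. Write $\chi_t(a)=(-1)^{a\cdot t}$. The variables are $z,u_j,u_j'\in\{\pm1\}^V$ for $j\in[J]$. Thus $n=(2J+1)N$ and $J=\Theta(\sqrt{n/\log n})$.

For sign vectors $\varepsilon_j\in\{\pm1\}^V$ to be chosen, define
$$F=\sum_j\mathbb E_{a,a'}\big[\varepsilon_{j,a+a'}\,z_{a+a'}\,u_{j,a}\,u'_{j,a'}\big]=\sum_j\sum_t\widehat{\varepsilon_jz}(t)\,\hat u_j(t)\,\hat u_j'(t).$$
Since $\sum_t|\hat u_j(t)\hat u'_j(t)|\le1$,
$$|F|\le\max_{\sigma_j\in\{\pm1\},\,t_j\in V}\ \mathbb E_a\Big|\sum_j\sigma_j\varepsilon_{j,a}\chi_{t_j}(a)\Big| .$$

Choose the $\varepsilon_{j,a}$ at random. Each of the $(2N)^J\le e^{N/3}$ quantities in the maximum has mean at most $\sqrt J$, and changes by at most $2/N$ when one sign changes. By McDiarmid's inequality, it exceeds $2\sqrt J$ with probability at most $e^{-N/2}$. We may therefore fix the signs so that $R:=\max F-\min F\le4\sqrt J$. Since $F$ has mean zero, $v^*\ge-R$.

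**Consequences of convexity.** Let $p$ be a convex extension of degree at most $D$, and put $K=-\min p$. For a sign vector $z$, define
$$\psi(z,\omega)=\mathbb E\;p\big(z,(\omega_ju_j,\omega_ju_j')_{j\in[J]}\big),$$
where the expectation is over uniform signs $u,u'$. For $\omega\in\{0,1\}^J$, Jensen's inequality gives $-K\le\psi\le0$.

For any sign $\sigma$ and any $t\in V$, the origin of block $j$ is the midpoint of $\pm(\chi_t,-\sigma\chi_t)$. The other blocks contribute zero to $F$ on average. Hence
$$\psi(z,\mathbf 1-e_j)\le-\sigma\,\widehat{\varepsilon_jz}(t).\tag{4}$$
Taking $z=\varepsilon_j$, $t=0$ and $\sigma=1$ shows that $K\ge1$.

**A weak planted signal.** Fix $j$ and $\rho\in[-1,1]$. Draw $(\sigma,t)$ uniformly, and then draw independent signs $z_a$ with means $\rho\sigma\varepsilon_{j,a}\chi_t(a)$. Let
$$A_j(\rho)=\mathbb E\,\psi(z,\mathbf 1-e_j).$$
This is a polynomial of degree at most $D$ with values in $[-K,0]$. By (4), $A_j(\rho)\le-\rho$.

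For $S\subseteq V$, the expectation of $\prod_{a\in S}z_a$ is $\pm\rho^{|S|}\,\mathbb E[\sigma^{|S|}\chi_t(\sum_{a\in S}a)]$. This vanishes when $|S|\in\{1,2,3\}$. So $A_j$ has no terms of degree $1$, $2$ or $3$.

The function $A_j(\sin\theta)+K/2$ is a trigonometric polynomial of degree at most $D$, bounded by $K/2$. By Bernstein's inequality, its fourth derivative is bounded by $D^4K/2$. Taylor's theorem gives
$$|A_j(\sin\theta)-A_j(0)|\le KD^4\theta^4/48 .$$
At $\theta=(KD^4)^{-1/3}\le1$, we obtain $-A_j(0)\ge\sin\theta-\theta/48\ge\theta/2$.

**Conclusion.** Let $\Psi(\omega)$ be the average of $\psi(z,\omega)$ over uniform $z$. Then $\Psi(\mathbf 1)=0$ and $\Psi(\mathbf 1-e_j)=A_j(0)$. Lemma 2.4 gives $J\theta/2\le D^2K$, that is,
$$K\ge(J/2)^{3/4}D^{-5/2}.$$
Therefore
$$\frac{v^*-\min p}{R}\ge\frac KR-1\ge\frac{J^{1/4}}{8\,D^{5/2}}-1 .$$
Since $J=\Theta(\sqrt{n/\log n})$, the theorem follows. ∎

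### A.9 Proof of Proposition 4.1

The hypothesis implies $\deg p\le2r$. Let $\bar x=\tilde{\mathbb E}x$. This point lies in the cube, because $1\pm x_i\equiv(1\pm x_i)^2/2$ modulo $g(x_i)$. With $\delta=x-\bar x$, Taylor's formula reads
$$p(x)=p(\bar x)+\nabla p(\bar x)^\top\delta+\int_0^1(1-t)\,\delta^\top\nabla^2p(\bar x+t\delta)\,\delta\;dt .$$

For $t\in[0,1]$, the polynomial $1-(\bar x_i+t\delta_i)^2$ is nonnegative at $x_i=\pm1$. Modulo $g(x_i)$, it is therefore the square of an affine function. So the integrand has nonnegative pseudo-expectation. By Remark 2.2,
$$\tilde{\mathbb E}f=\tilde{\mathbb E}p\ge p(\bar x)\ge\min p.\qquad∎$$
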